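# Location of Bank Accounts: Under ETH, Polynomial Time Cannot Improve the Greedy Error Bound by $K^{-1+\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols, Fisher and Nemhauser proved that, when $K$ locations are to be chosen, the greedy heuristic and the Lagrangian dual have relative error at most $[(K-1)/K]^K$. Partial enumeration lowers the heuristic bound by any fixed multiple of $1/K$ in polynomial time. We prove that the exponent of $K$ in this improvement is best possible for all algorithms, assuming the Exponential Time Hypothesis (ETH). For every $\gamma\in(0,1)$, no polynomial-time heuristic or relaxation has relative error at most $[(K-1)/K]^K-K^{-1+\gamma}$ for all large $K$. This remains true for $m\times n$ matrices of zeros and ones, and for running times $f(K)(mn)^{K^{\gamma^2/72}}$ with $f$ any computable function. Earlier hardness theorems identify the limit $1/e$ of the bound but not the rate at which it is approached. The proof uses a multistage covering construction and a new agreement lemma for colored graphs.

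---

A firm that may keep $K$ bank accounts will pay each client from the account whose checks take longest to clear. Let $c_{ij}$ be the value of paying client $i$ from location $j$, where there are $m$ clients and $n$ locations. Without fixed costs the firm's problem is

$$z=\max_{1\le |S|\le K}\ \sum_{i=1}^m\ \max_{j\in S}c_{ij}. \tag{P}$$

When all $c_{ij}$ are 0 or 1 this is the maximum coverage problem, and we say that $j$ *covers* $i$ if $c_{ij}=1$.

Put $\alpha=(K-1)/K$. Cornuéjols, Fisher and Nemhauser [3] showed that the worst-case relative errors of the greedy heuristic and of the Lagrangian dual both equal $\alpha^K$. This number increases to $1/e$, from which it differs by about $1/(2eK)$. Their analysis raises the question of how much better any efficient method can do for a given number of accounts.

The limit is understood. Feige [6] proved that an error of $1/e-\epsilon$ is NP-hard to guarantee for each fixed $\epsilon>0$. Under Gap-ETH, Cohen-Addad et al. [2] excluded running times $f(K)(mn)^{O(1)}$ for the same task, and Manurangsi [12] excluded $f(K)(mn)^{o(K)}$. The work of Guruswami et al. [9] and of Bafna, Karthik and Minzer [1] allows results of this type to rest on ETH. Fischer, Künnemann and Redzic [7] give conditionally tight running times for exact solution. None of these theorems determines how fast $\epsilon$ may tend to zero with $K$.

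Finer results are known when the objective is a general submodular function given by an oracle. Nemhauser and Wolsey [14] showed that partial enumeration followed by the greedy heuristic is then best possible for its order of function evaluations; see also Li, Liu and Vondrák [11]. These arguments hide information in the oracle. They say nothing about an algorithm that reads the matrix.

This paper determines the rate for explicit problems, up to a factor $K^\gamma$ with $\gamma$ arbitrarily small. Under ETH, no polynomial-time method improves on $\alpha^K$ by $K^{-1+\gamma}$ for all large $K$, whether it produces solutions or upper bounds. Thus the examples of [3], which limit two particular methods, have a counterpart that limits every efficient method with nearly the same precision.

Our construction extends the partition systems of [6]. Distributing the variables of a constraint system at random and decoding from sparse agreement is the approach of Dinur and Manurangsi [5] and of [12]. We need decoding that survives when very many conflicting assignments are offered for the same group of variables, and Lemma 4 supplies it. The information estimate in that lemma is of the kind used by Raz [15].

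In §1 we define improvement and state the one hardness theorem that we borrow. In §2 we construct the location problems, and in §3 we bound their optimal values under a combinatorial condition. In §4 we show how to enforce that condition. The main theorems follow in §5.

## 1. A Criterion for Measuring Improvement

We use the measures of [3]. Let $z_R=\sum_i\min_j c_{ij}$. A heuristic value $\underline z$ and an upper bound $\bar z$ have relative errors

$$G=\frac{z-\underline z}{z-z_R},\qquad H=\frac{\bar z-z}{\bar z-z_R}.$$

By a *relaxation* we mean any algorithm that returns an upper bound on $z$. All algorithms in this paper are deterministic. A heuristic or relaxation *improves the bound by* $\delta(K)$ if, for all sufficiently large $K$, its relative error is at most $\alpha^K-\delta(K)$ on every problem with that $K$.

The standard of comparison is the following known result [14].

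**PROPOSITION 1.** *For $K\ge2$ and $0\le s<K$, a solution with $G\le\alpha^K-s/(4K)$ can be found in $O(Kmn^{s+1})$ operations.*

**PROOF.** Complete every set of $s$ locations greedily and keep the best result. Measure values from $z_R$. By submodularity, some $s$ members of an optimal set attain at least the fraction $s/K$ of its value. By [3], the next $K-s$ greedy steps leave at most the fraction $(1-1/(K-s))^{K-s}\le\alpha^K$ of the remainder. Hence $G\le(1-s/K)\alpha^K$, and $\alpha^K\ge1/4$. Q.E.D.

ETH [10] asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.

A *constraint system* $\Psi$ has $k$ variables with values in a finite alphabet $\Sigma$. Each constraint restricts the values of two distinct variables, and the number of constraints is bounded by a computable function of $k$. We call $\Psi$ *$\epsilon$-unsatisfiable* if every assignment violates at least the fraction $\epsilon$ of its constraints.

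**PROPOSITION 2** (Guruswami, Lin, Ren, Sun and Wu [9]; sharpened in [1]). *Assume ETH. There is an $\epsilon_0>0$ such that, for every $\beta>0$ and every computable $f$, no algorithm with running time $f(k)|\Sigma|^{O(k^{1-\beta})}$ distinguishes satisfiable systems from $\epsilon_0$-unsatisfiable ones.*

Below, $f$ denotes a computable function that may change from one occurrence to the next.

## 2. A Family of Location Problems

We first explain informally why the usual construction is not precise enough. Think of a solution as filling $K$ slots, each with a partial assignment. In a partition system, a client is contested by $\ell$ slots that share some variables. It is surely covered if they agree on those variables, and otherwise they cover it independently.

Complete disagreement leaves the client uncovered with probability $(1-1/\ell)^\ell$, which is below $1/e$ by order $1/\ell$. On the other hand, if all slots can be filled consistently with one fixed slot, they cover all clients contested by that slot, a fraction $\ell/K$. No choice of $\ell$ makes both effects smaller than $K^{-1/2}$.

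We therefore let a client select its slot in $r$ stages, each of which divides the number of contestants by $q$. Agreement in the first few stages is then worth little, and agreement in many stages will be rare.

Fix an integer $r\ge2$. Let $q\ge2^r$ be a power of two, let $F$ be the field with $q$ elements, and set

$$K=q^r,\qquad M=qK,\qquad \zeta=q^{1/r-1}.$$

A *slot* is a vector $x\in F^r$. A *block* is a pair $(a,b)\in F^r\times F$, so there are $M$ blocks. Slot $x$ *holds* the $K$ blocks $(a,a\cdot x)$, $a\in F^r$.

A *placement* of $\Psi$ gives each variable $i$ a set $B_i$ of blocks, which are said to *contain* $i$. A slot holds all variables contained in its blocks. The placement will be chosen in §4.

**Locations.** A location is a pair $(x,\sigma)$. Here $x$ is a slot, and $\sigma$ is an assignment to the variables held by $x$ that satisfies all constraints among them.

The *view* of $(x,\sigma)$ in direction $a$, written $v_a$, consists of the block $(a,a\cdot x)$ and the restriction of $\sigma$ to the variables in that block. Given an ordered basis $a_1,\dots,a_r$ of $F^r$, the *prefixes* of the location are

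$$\pi_j=(v_{a_1},\dots,v_{a_j}),\qquad j=0,\dots,r-1.$$

We also add $K$ dummy locations that cover nothing, so that $z_R=0$ and $n\ge K$. They play no further part.

**Clients.** A client consists of an ordered basis and a function $h$ from prefixes to $F$, taken from the family described next. It is covered by $(x,\sigma)$ exactly when

$$h(\pi_j)=a_{j+1}\cdot x,\qquad j=0,\dots,r-1. \tag{1}$$

Let $R$ be the least power of two with $R\ge r^2K^3$. Let $F'$ be the smallest field of characteristic two with at least $\max(rn,R)$ elements. For each basis, name the prefixes by distinct elements of $F'$. To evaluate $h$, multiply the name by an element $\mu\in F'$, keep the first $\log_2R$ binary coordinates, and look the result up in a table of $R$ elements of $F$. There is one client for each basis, multiplier and table. Hence

$$m\le f(K)\,n. \tag{2}$$

For random $\mu$, two distinct prefixes reach the same table entry with probability $1/R$. Fix a basis and at most $K$ locations. With probability at least $1-1/K$, their at most $rK$ distinct prefixes reach distinct entries. Conditional on this, the values of $h$ on those prefixes are independent and uniform.

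For example, when $r=2$ the first equation of (1) selects a block, and the second is a partition system among the $q$ slots that hold it.

**PROPOSITION 3.** *If $\Psi$ is satisfiable, then $z=m$.*

**PROOF.** Choose in each slot the restriction of one satisfying assignment. The view of a chosen location is then determined by its block. Given a client, the first equation of (1) prescribes $a_1\cdot x$. This determines $\pi_1$, so the second equation prescribes $a_2\cdot x$, and so on. Since the $a_j$ form a basis, exactly one slot has all the prescribed values. Q.E.D.

## 3. Analysis of the Optimal Value

Two views are *compatible* if some location has both of them. In particular, a view is compatible with itself.

A *core* is a set $W$ of views, with $1\le|W|\le K^2$, in which every view is compatible with members of $W$ on at least $\zeta M$ different blocks. We will show that in the absence of a core, no $K$ locations do appreciably better than $K$ independent random sets of density $1/K$.

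The first lemma accounts for a single stage. We use the convention $0^0=1$.

**LEMMA 1.** *Let $0<p\le1/q$, and let $s_b$, $b\in F$, be nonnegative integers with sum $s$. Fix $b_0\in F$ and put $s'=s-s_{b_0}$. Then*

$$\frac1q\sum_b(1-qp)^{s_b}\ \ge\ (1-p)^s-qp^2s'.$$

**PROOF.** Put $u=qp$. Let $l_b=s_b$ for $b\ne b_0$, let $l_{b_0}=\min(s_{b_0},s')$, and let $\tau=s_{b_0}-l_{b_0}$. Then $\sum_bl_b=s-\tau\le2s'$. Set $w_{b_0}=(1-u)^\tau$ and $w_b=1$ otherwise. Write $\mathbb E$ for the average over $b$.

Since $0\le e^{-u}-(1-u)\le u^2/2$, we have $(1-u)^l\ge e^{-ul}-lu^2/2$ for integers $l\ge0$. Therefore

$$\mathbb E(1-u)^{s_b}\ \ge\ \mathbb E\big[w_be^{-ul_b}\big]-qp^2s'.$$

If $\tau=0$, then $w$ is constant. If $\tau>0$, then $l_{b_0}=s'\ge l_b$ for all $b$. In that case both $w_b$ and $e^{-ul_b}$ are smallest at $b_0$, and $w$ is constant elsewhere. Their covariance is thus nonnegative in either case.

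By Jensen's inequality, $\mathbb Ew_b\ge(1-p)^\tau$ and $\mathbb Ee^{-ul_b}\ge e^{-p(s-\tau)}\ge(1-p)^{s-\tau}$. Multiplying these bounds completes the proof. Q.E.D.

Call a view *popular* in a family of locations if it belongs to members of the family from more than $q^2$ different slots.

**LEMMA 2.** *If there is no core, every nonempty family of at most $K$ locations has a member with at most $2\zeta K$ popular views.*

**PROOF.** Suppose otherwise, and let $W$ be the set of popular views. Then $1\le|W|\le K^2$. We show that $W$ is a core.

Take $v\in W$, and let $U$ be the set of blocks of the members of $W$ compatible with $v$. Every location of the family that has $v$ has more than $2\zeta K$ popular views, all compatible with $v$. Hence more than $q^2$ slots each hold more than $2\zeta K$ blocks of $U$.

For a slot $x$, let $g_x\in\mathbb R^M$ be the indicator vector of its blocks, less $1/q$ in every coordinate. Two distinct slots share exactly $K/q$ blocks, so these vectors are orthogonal. Also $\|g_x\|^2\le K$.

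Suppose that $|U|<\zeta M$. Then $\langle\mathbf 1_U,g_x\rangle>2\zeta K-\zeta K=\zeta K$ for more than $q^2$ slots. Bessel's inequality gives

$$q^2\zeta^2K<|U|<\zeta qK,$$

which contradicts $\zeta q>1$. Thus $|U|\ge\zeta M$ for every $v$, and $W$ is a core. Q.E.D.

**LEMMA 3.** *If there is no core, then*

$$z\le\big(1-\alpha^K+r^2q^4/K\big)\,m.$$

**PROOF.** Fix at most $K$ locations. Applying Lemma 2 repeatedly, order them so that each has at most $2\zeta K$ popular views in the family formed by itself and the later ones.

Fix a basis, and suppose for the moment that $h$ has independent uniform values. Put $p_j=q^{j-r}$. For a prefix $\pi$ of length $j$ belonging to a chosen location, define the following quantities.

- $s(\pi)$ is the number of chosen locations with prefix $\pi$, and $s(\pi,b)$ is the number of these with $a_{j+1}\cdot x=b$.
- $s'(\pi)$ is the number of these whose value $a_{j+1}\cdot x$ differs from that of the last of them in the order.
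- $N(\pi)$ is the probability that none of them satisfies all the equations of (1) with indices $j,\dots,r-1$.
- $D(\pi)=\max\{0,\ (1-p_j)^{s(\pi)}-N(\pi)\}$.

The *children* of $\pi$ are the prefixes of length $j+1$ of chosen locations that extend it. A child is a *$b$-child* if its last block is $(a_{j+1},b)$. Prefixes of length $r-1$ have no children.

Condition on $h(\pi)=b$. If $j<r-1$, the event defining $N(\pi)$ now has probability $\prod N(\pi')$, taken over the $b$-children $\pi'$, because different children use disjoint arguments of $h$. If $j=r-1$, it has probability $0^{s(\pi,b)}$. Lowering the factors of a product of numbers in $[0,1]$ lowers the product by at most the sum of the decreases. So in both cases the conditional probability is at least

$$(1-qp_j)^{s(\pi,b)}-\sum_{b\text{-children }\pi'}D(\pi').$$

Averaging over $b$ and using Lemma 1, we obtain

$$D(\pi)\le qp_j^2\,s'(\pi)+\frac1q\sum_{\text{children }\pi'}D(\pi').$$

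Iterating from the empty prefix gives

$$D(\emptyset)\le\frac1{K^2}\sum_{j=0}^{r-1}q^{j+1}\sum_{\pi\text{ of length }j}s'(\pi). \tag{3}$$

Every location counted in the inner sum shares its prefix of length $j$ with a later location from a different slot. We bound the probability of this event over the choice of basis, for a fixed location $(x,\sigma)$. Popularity now refers to that location together with the later ones.

First let $a_1,\dots,a_r$ be independent and uniform. The views $v_{a_1},\dots,v_{a_j}$ are all popular with probability at most $(2\zeta)^j$.

Next fix $l\le j$, and condition on an $a_l$ for which $v_{a_l}$ is not popular. At most $q^2$ slots $x'\ne x$ have a later location with this view. To share the whole prefix, such a slot must satisfy $a\cdot x'=a\cdot x$ in the other $j-1$ directions. This has probability $q^{1-j}$.

The event therefore has probability at most $(2\zeta)^j+jq^{3-j}$. The vectors form a basis with probability at least $1-1/(q-1)\ge1/2$, so conditioning on a basis at most doubles this bound.

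There are at most $K$ chosen locations. Averaging (3) and using $2^r\le q$, we find

$$\mathbb E\,D(\emptyset)\le\frac2K\sum_{j=0}^{r-1}\Big(q\,(2q^{1/r})^j+jq^4\Big)\le\frac{2q^3+r(r-1)q^4}{K}.$$

Finally, $p_0=1/K$ and $s(\emptyset)\le K$, so $N(\emptyset)\ge\alpha^K-D(\emptyset)$. Returning to the functions $h$ of §2 lowers the probability of being uncovered by at most $1/K$. Since $2q^3+1\le rq^4$, the uncovered fraction of clients is at least $\alpha^K-r^2q^4/K$. Q.E.D.

## 4. The Placement of the Variables

We need a placement in which each slot holds a small fraction of the variables, and yet any core yields an almost satisfying assignment. The difficulty is that a core may have many conflicting views on each block. We will not compare these views. We use only the fact that a variable is constant along any path of compatible views that all contain it. This leads to a question about graphs.

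Consider undirected graphs $\Gamma$ with a loop at every vertex, whose vertices are colored by blocks. Call $\Gamma$ *rich* if it has between 1 and $K^2$ vertices and every vertex has neighbors of at least $\zeta M$ colors. For a set or list $B$ of colors, $\Gamma[B]$ is the subgraph induced by the vertices with colors in $B$. Put $\nu=\log_2K^2$.

**LEMMA 4.** *Fix $\epsilon\in(0,1)$. There is a random list $B$, formed by first choosing a length of at most $\Delta=O_\epsilon(\nu^8/\zeta)$ and then drawing that many independent uniform colors, with the following property.*

*For every rich $\Gamma$ there is a rule $\varphi$, assigning to each list $B$ a connected component of $\Gamma[B]$ or the empty set, such that for independent copies $B,B'$,*

$$\Pr\{\text{an edge joins }\varphi(B)\text{ and }\varphi(B')\}\ge1-\epsilon.$$

The distribution of $B$ does not depend on $\Gamma$. The proof follows a walk that only occasionally uses colors from $B$. The component visited on those occasions seldom changes, while the position of the walk carries little information about $B$.

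**PROOF.** Set

$$\theta=\frac{\epsilon^2}{8\nu},\qquad L=1+\Big\lceil\frac{12(\nu+2)}{\theta\epsilon}\Big\rceil,\qquad J=2\nu L^2,\qquad \ell=\Big\lceil\frac1\zeta\ln\frac{4K^2LJ}{\epsilon}\Big\rceil .$$

A *round* is a list of $\ell$ independent uniform colors, and a *batch* consists of $L$ independent rounds. Let $B$ consist of $g$ independent batches, where $g$ is uniform on $\{1,\dots,J\}$. Its length is at most $\ell LJ=O_\epsilon(\nu^8/\zeta)$. Denote the rounds of its first batch by $\rho_1,\dots,\rho_L$.

Fix a rich $\Gamma$. Call a round *complete* if every vertex has a neighbor whose color occurs in it. A round is incomplete with probability at most $K^2e^{-\zeta\ell}\le\epsilon/(4LJ)$. So, except with probability $\epsilon/2$, all rounds of $B$ and $B'$ are complete.

We set $\varphi(B)=\emptyset$ if $B$ has an incomplete round. From now on every round is drawn conditional on being complete. It suffices to obtain success probability $1-\epsilon/2$ under this distribution.

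For a round $\rho$ and a vertex $c$, let $T_\rho c$ be the first neighbor of $c$, in some fixed order, whose color occurs in $\rho$. For a vertex $c$ of $\Gamma[B]$, let $[c]_B$ denote its component in $\Gamma[B]$.

*Step 1. A walk.* Draw further independent rounds $\xi_1,\dots,\xi_L$. Independently, mark each time $t\in\{1,\dots,L\}$ with probability $\theta$. Let $\omega_t=\rho_t$ if $t$ is marked and $\omega_t=\xi_t$ otherwise. From a fixed vertex $c_0$, define $c_t=T_{\omega_t}c_{t-1}$.

Let $Y_t=[c_s]_B$, where $s$ is the last marked time not exceeding $t$. If there is no such time, let $Y_t=\emptyset$.

*Step 2. The component seldom changes.* Call a marked time $t$ *unstable* if adding the colors of $\xi_{t+1},\dots,\xi_L$ to $B$ multiplies the size of the component of $c_t$ by at least $3/2$.

Condition on the marks, the first batch, and $\xi_1,\dots,\xi_t$. These determine $c_t$. As batches are added one at a time, the component of $c_t$ grows from size at least 1 to size at most $2^\nu$. Hence at most $2\nu$ of the additions multiply its size by $3/2$ or more.

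The rounds $\xi_{t+1},\dots,\xi_L$ are distributed like part of batch $g+1$, and $g$ is uniform. Thus $t$ is unstable with probability at most $2\nu/J=1/L^2$. With probability at least $1-1/L$, no time is unstable.

Suppose that no time is unstable, and let $t<t'$ be consecutive marked times with $Y_t\ne Y_{t'}$. The walk joins these two components through colors of $\xi_{t+1},\dots,\xi_{t'-1}$. Hence $|Y_t|+|Y_{t'}|<\frac32|Y_t|$, that is, $|Y_{t'}|<|Y_t|/2$. This can happen at most $\nu$ times.

We must also count the first marked time, and at most $L$ changes in the exceptional event. The expected number of changes in $Y_0,\dots,Y_L$ is therefore at most $\nu+2$.

*Step 3. One extra step does not matter.* For $0\le t<L$, let

$$\eta_t=\Pr\{[T_{\rho_{t+1}}c_t]_B\ne Y_t\}.$$

The mark at $t+1$ is independent of this event, so $\Pr\{Y_{t+1}\ne Y_t\}=\theta\eta_t$. Thus $\sum_t\eta_t\le(\nu+2)/\theta$, and we can fix a $t\le L-2$ with

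$$\eta_t+2\eta_{t+1}\le\frac{3(\nu+2)}{\theta(L-1)}\le\frac\epsilon4.$$

Time $t+1$ is unmarked with probability at least $1/2$, independently of $B,c_t,Y_t$ and $\xi_{t+1}$. When it is unmarked, $c_{t+1}=T_{\xi_{t+1}}c_t$ and $Y_{t+1}=Y_t$. Hence

$$\Pr\{[T_{\rho_{t+2}}T_{\xi_{t+1}}c_t]_B\ne Y_t\}\le2\eta_{t+1}.$$

It follows that the equation

$$[T_{\rho_{t+1}}c]_B=[T_{\rho_{t+2}}T_\xi c]_B \tag{4}$$

holds with probability at least $1-\epsilon/4$ when $c=c_t$ and $\xi$ is a round independent of $(c_t,B)$.

*Step 4. The vertex can be fixed in advance.* Let $I$ denote mutual information in natural units, and let $Z$ be the set of marked times. Whatever the value of $Z$, the rounds $\omega_1,\dots,\omega_L$ are independent with the same distribution, and $c_t$ is the same function of them.

Given $Z$, the list $B$ consists of $(\omega_s)_{s\in Z}$ and of data independent of all the $\omega_s$. By the chain rule and the independence of the rounds, the mutual information of $c_t$ and $B$ for this value of $Z$ is at most

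$$\sum_{s\in Z}I(c_t;\omega_s\mid\omega_1,\dots,\omega_{s-1}).$$

Each $s$ lies in $Z$ with probability $\theta$, and $Z$ is independent of $B$. Therefore

$$I(c_t;B)\le I(c_t;B\mid Z)\le\theta\,I(c_t;\omega_1,\dots,\omega_L)\le\theta\nu.$$

By Pinsker's inequality [4], the law of $(c_t,B)$ is within total variation distance $\sqrt{\theta\nu/2}=\epsilon/4$ of the product of its marginals. So there is a fixed vertex $c$ for which (4) holds with probability at least $1-\epsilon/2$ over independent $B$ and $\xi$.

Define $\varphi(B)=[T_{\rho_{t+1}}c]_B$. Take for $\xi$ the round $\rho'_{t+1}$ of $B'$. Then $T_\xi c$ lies in $\varphi(B')$. When (4) holds, its neighbor $T_{\rho_{t+2}}T_\xi c$ lies in $\varphi(B)$. Q.E.D.

**LEMMA 5.** *Fix $r$ and $\epsilon_0$. If $q$ is sufficiently large and $k\ge K^9$, a placement with the following properties can be computed in time $f(k)$ times a polynomial in the size of $\Psi$.*

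(a) *Every slot holds at most $\lambda=O(kq^{-1/r}\log^8q)$ variables.*

(b) *If $\Psi$ is $\epsilon_0$-unsatisfiable, there is no core.*

**PROOF.** Let $d_i$ be the fraction of constraints that involve variable $i$, so that $\sum_i d_i=2$. Call $i$ *heavy* if $d_i>k^{-1/2}$ and *light* otherwise. Place each of the fewer than $2\sqrt k$ heavy variables in every block. For the light variables, draw the lists $B_i$ independently from Lemma 4, with a fixed rational $\epsilon\in(0,\epsilon_0/3]$.

We use the bounded differences inequality [13]. If changing the $i$th of several independent arguments changes a function by at most $\delta_i$, then the function exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_i\delta_i^2)$.

A slot holds a given light variable with probability at most $\Delta/q$. Hence (a) holds with $\lambda=k(\Delta+1)/q+2\sqrt k$, except with probability $K\exp(-2k/q^2)$. This $\lambda$ has the stated order.

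Now fix a connected rich graph $\Gamma$ and its rule $\varphi$. Put $X_i=\varphi(B_i)$ for light $i$ and $X_i=\Gamma$ for heavy $i$. Say that a constraint on $i,i'$ is *served* if an edge joins $X_i$ and $X_{i'}$.

Each constraint is served with probability at least $1-\epsilon$. For two light variables this is Lemma 4. If one variable is heavy, it is enough that the other set be nonempty, which the lemma also ensures.

Changing $B_i$ changes the unserved fraction by at most $d_i$, and $\sum d_i^2\le2k^{-1/2}$ over the light variables. So the unserved fraction exceeds $2\epsilon$ with probability at most $\exp(-\epsilon^2\sqrt k)$.

For large $q$ there are at most $K^2\,2^{K^4/2}M^{K^2}\le2^{K^4}$ rich graphs, whereas $\sqrt k\ge K^{4.5}$. By the union bound, some placement satisfies (a) and also the following condition.

> (b′) For every connected rich $\Gamma$ there are sets $X_i$, each empty or a component of $\Gamma[B_i]$, that serve all but at most the fraction $2\epsilon$ of the constraints.

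Conditions (a) and (b′) do not involve the alphabet. Such a placement can therefore be found by exhaustive search in the stated time.

It remains to deduce (b). Suppose that there is a core. Join its compatible views, color each view by its block, and let $\Gamma$ be a connected component of the resulting graph. Then $\Gamma$ is rich. Take the sets $X_i$ given by (b′).

Every view in $\Gamma[B_i]$ assigns a value to $i$, and adjacent views assign the same value. Give $i$ its common value on $X_i$, or any value if $X_i$ is empty. If a constraint on $i,i'$ is served, some location has a view in $X_i$ and a view in $X_{i'}$. That location gives both variables the chosen values and satisfies the constraint. Hence at most the fraction $2\epsilon<\epsilon_0$ of the constraints is violated. Q.E.D.

## 5. Limits on Heuristics and Relaxations

**THEOREM 1.** *Assume ETH. Let $0<\gamma<1$ and let $f$ be computable. No algorithm with running time*

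$$f(K)\,(mn)^{K^{\gamma^2/72}} \tag{5}$$

*can distinguish, for all sufficiently large $K$, between the following two kinds of 0-1 problems* (P) *with $z_R=0$:*

$$z=m\qquad\text{and}\qquad z<\big(1-\alpha^K+K^{-1+\gamma}\big)\,m .$$

**PROOF.** Let $r=\lceil5/\gamma\rceil$, so that $r\le6/\gamma$. Given a system $\Psi$ with $k$ large, let $q$ be the largest power of two with $q^{9r}\le k$. Then $k\ge K^9$ and $q>k^{1/(9r)}/2$. Take the placement of Lemma 5 and form the problem of §2.

If $\Psi$ is satisfiable, then $z=m$ by Proposition 3. If $\Psi$ is $\epsilon_0$-unsatisfiable, there is no core. For large $K$ we have $r^2q^4=r^2K^{4/r}<K^\gamma$, so Lemma 3 gives the second alternative.

There are at most $K|\Sigma|^\lambda+K$ locations. By (2), $mn\le f(k)|\Sigma|^{2\lambda}$, and the matrix can be written down in time $f(k)|\Sigma|^{O(\lambda)}$. Moreover,

$$K^{\gamma^2/72}\le K^{1/(2r^2)}=q^{1/(2r)}.$$

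An algorithm with running time (5) would therefore classify $\Psi$ in time $f(k)|\Sigma|^E$, where

$$E=O\big(kq^{-1/(2r)}\log^8q\big)=O\big(k^{1-1/(20r^2)}\big).$$

Systems with bounded $k$ can be solved by enumeration. This contradicts Proposition 2. Q.E.D.

For large $K$, the bound (5) admits every running time of the form $f(K)(mn)^{O(1)}$. In particular, the next theorem applies to all polynomial-time methods.

**THEOREM 2.** *Assume ETH and let $0<\gamma<1$. No heuristic and no relaxation with running time* (5) *improves the bound $\alpha^K$ by $K^{-1+\gamma}$, even on 0-1 matrices without fixed costs.*

**PROOF.** Put $\kappa=1-\alpha^K+K^{-1+\gamma}$, and consider the two cases of Theorem 1. Such a heuristic would return a value of at least $\kappa m$ in the first case, and a smaller value in the second. Such a relaxation would return $\bar z\ge m$ in the first case, and $\bar z\le z/\kappa<m$ in the second. Either would distinguish the cases. Q.E.D.

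The result carries over to the minimization, or lock-box, form of the problem by the device of Guha and Khuller [8].

**THEOREM 3.** *Assume ETH and let $0<\gamma<1$. No algorithm with running time* (5) *approximates the metric $K$-median problem, with $m$ clients and $n$ specified candidate locations, within the factor $1+2\alpha^K-2K^{-1+\gamma}$ for all sufficiently large $K$.*

**PROOF.** Given a problem from Theorem 1, put client $i$ at distance $3-2c_{ij}$ from location $j$. Put distinct clients at distance 2 from each other, and likewise distinct locations. This is a metric, and the least total distance is $3m-2z$. It equals $m$ in the first case and exceeds $(1+2\alpha^K-2K^{-1+\gamma})m$ in the second. Q.E.D.

Proposition 1 and Theorem 2 together describe the price of improving the bound of [3]. Any fixed multiple of $1/K$ can be gained in polynomial time. A gain of $K^{-1+\gamma}$ is available with exponent $O(K^\gamma)$ in the running time, and under ETH it is not available with exponent $K^{\gamma^2/72}$.

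We have not closed the gap between these two exponents. Nor have we shown that the gain of a polynomial-time method is $O(1/K)$, as it is in the oracle model of [14].
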